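\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\kR}{\mathfrak R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathbb V}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Alg}{\texttt{Pool-UCRL}}

\title{Model-Based Reinforcement Learning with Unknown\\ State-Action Equivalence: Tight Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

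\begin{document}
\maketitle

\begin{abstract}
Two state-action pairs of a Markov Decision Process (MDP) are equivalent if their transition distributions agree up to a permutation of the next states. Existing regret bounds for this structure require the learner to be given both the classes and the permutations. This paper determines what it costs to learn them. Consider a communicating MDP with $S$ states, $A$ actions, diameter $D$ and $C$ classes, in which any two permuted transition distributions are either equal or $\Delta$ apart. If $\Delta$ is known, the minimax regret over $T$ steps is $\min\{\sqrt{DSAT},\sqrt{DCT}+DSA/\Delta\}$. If only an upper bound $C$ on the number of classes is known, the regret $\sqrt{DCT}+D(SA)^2/(C\Delta)$ is achievable, and the quadratic dependence on $SA$ is necessary. With no prior knowledge at all, the second term becomes $D(SA)^2/\Delta$. These rates come from a tight trade-off: the product of the regret on well-separated MDPs and the worst-case regret is of order $DSAT$. In particular, no minimax-optimal algorithm can guarantee a gain from an unknown equivalence structure. The upper bounds hold up to logarithmic factors and an additive term independent of $T$. They are attained by one tractable algorithm, \Alg, which does not know $D$ and tolerates approximate equivalence.
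\end{abstract}

\section{Introduction}

We consider Reinforcement Learning (RL) in a finite Markov Decision Process (MDP), from a single trajectory and under the average-reward criterion. With $S$ states, $A$ actions and diameter $D$, the minimax regret after $T$ steps is of order $\sqrt{DSAT}$ \citep{jaksch,zhangji,boone}. The factor $SA$ appears because every state-action pair has its own transition distribution. In many environments these distributions are relabeled copies of a few. In a grid-world, for example, all moves away from the walls succeed or slip with the same probabilities, and only the destinations differ.

\citet{asadi} formalized this observation. They call two pairs equivalent when their transition distributions coincide after sorting, and they call the sorting permutations \emph{profiles}. When an oracle supplies the $C$ classes and all profiles, their algorithm \texttt{C-UCRL} has regret $\widetilde O(D\sqrt{SCT})$.\footnote{The factor $D$ is present in their proof, although it is missing from the leading term of the displayed theorem.} Such an oracle reveals the ranked list of successors of every pair, which in a grid-world is essentially the map. For a learner with no oracle they proposed a clustering method. It helped in their ergodic experiments and did not help in their communicating ones, and they left its regret analysis open. We answer the underlying question of how much an equivalence structure is worth to a learner who has to discover it.

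\paragraph{Contributions.}
The answer depends on the \emph{resolution} $\Delta$, the smallest nonzero distance between two permuted transition distributions (Definition~\ref{def:res}). Table~\ref{tab} summarizes the rates.
(i) We present \Alg, which learns the classes and the profiles in any communicating MDP. Its regret has leading term $\sqrt{DCT}$, with no polynomial dependence on $S$ or $A$, and degrades linearly when equivalence is only approximate (Theorem~\ref{thm:main}).
(ii) We prove that hidden profiles cost an additive $DSA/\Delta$, whether or not the classes are given (Theorem~\ref{thm:known}, Corollary~\ref{cor:main} and Theorem~\ref{thm:lb1}).
(iii) We prove that when neither the classes nor $\Delta$ are given, this cost becomes quadratic in $SA$. A learner with regret $R$ on well-separated MDPs with four classes has regret $\Omega(DSAT/R)$ on an MDP with five classes (Theorem~\ref{thm:lb2}). \Alg\ attains this trade-off for all $R$ between $\sqrt{DT}$ and $\sqrt{DSAT}$.
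(iv) Without any condition on $\Delta$, we show that the regret is $\widetilde O(\sqrt{DCT})$ outside a bounded number of ranges of horizons (Corollary~\ref{cor:free}).

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
The learner is given & Regret & Upper bound & Lower bound\\
\midrule
the classes (tie-free MDPs) & $\sqrt{DCT}+DSA/\Delta$ & Thm.~\ref{thm:known} & Thm.~\ref{thm:lb1}\\
only a lower bound $\Delta$ & $\sqrt{DCT}+DSA/\Delta$ & Cor.~\ref{cor:main}(a) & Thm.~\ref{thm:lb1}\\
only an upper bound $C$ & $\sqrt{DCT}+D(SA)^2/(C\Delta)$ & Cor.~\ref{cor:main}(b) & Cor.~\ref{cor:lb}\\
nothing & $\sqrt{DCT}+D(SA)^2/\Delta$ & Cor.~\ref{cor:main}(b) & Cor.~\ref{cor:lb}\\
\bottomrule
\end{tabular}
\caption{Rates for long horizons when the profiles are unknown. The upper bounds omit logarithms and an additive $DKSA$, where $K$ is the largest number of successors of a pair.}
\label{tab}
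\end{table}

\paragraph{Related Work.}
In a precursor of \citet{asadi}, \citet{maillardasadi} obtain regret $\widetilde O(D\sqrt{KCT})$ with known structure. They also report that a statistically sound clustering method fails empirically when combined with \texttt{UCRL2}. Theorem~\ref{thm:lb2} gives an obstruction for every method that retains the minimax guarantee. \citet{lyu} use a known equivalence in Q-learning. \citet{maillardtalebi} refine confidence intervals within a known class by merging samples once the matching of their entries is unambiguous. Our rule for known classes is a simple version of their idea. To our knowledge, no regret bound improving on the tabular rate was available with hidden profiles. For that rate, \citet{zamir} obtain $\widetilde O(\sqrt{HSAT}+HKSA)$ given a bound $H$ on the bias span. Other forms of latent clustering have been studied, for instance for tasks \citep{brunskill}, bandit arms \citep{pesquerel} and the states of block MDPs \citep{vanvuren}.

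Several of our tools have precedents. The product form of the trade-off, and the change of measure that proves it, follow the Pareto frontier of \citet{lattimore} for bandits with a favored arm. Bonuses that decay as the inverse of the count appear in \citet{kolter}. The link between $\chi^2$ balls and variance bonuses is from \citet{duchi}. We plan with a discount close to one, as do \citet{zamir}, and we double a guess of the span, as proposed by \citet{bartlett}. Splitting the estimated value into the optimal value and a remainder goes back to \citet{azar}. What is new is the way pooled and individual estimates are combined, and an analysis that controls the gain and the span when the pooled estimates are wrong.

\section{Model and Equivalence Classes}

\subsection{The RL Problem}

The MDP has a state space $\cS$ of size $S\ge2$ and an action space $\cA$ of size $A$. Playing the pair $e=(s,a)$ yields a successor with unknown law $p_e$ and an independent reward in $[0,1]$ with mean $\mu_e$. As in the main text of \citet{asadi}, the mean rewards are known. Let $K=\max_e|\operatorname{supp}p_e|$. For a distribution $q$ and a function $f$ on $\cS$, we write $qf$ for the mean, $\Var_q(f)$ for the variance, and $\spn(f)=\max f-\min f$.

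Let $\tau_z(s)$ be the least expected time needed to reach $z$ from $s$, with $\tau_z(z)=0$. We assume that the diameter $D=\max_{s,z}\tau_z(s)$ is finite. The optimal gain $g_\star\in[0,1]$ and a bias function $h$ then satisfy \citep{puterman,bartlett}
\begin{equation}\label{eq:bellman}
g_\star+h(s)=\max_a\{\mu_{s,a}+p_{s,a}h\},\qquad \spn(h)\le D .
\end{equation}
The regret is $\kR(T)=Tg_\star-\sum_{t=1}^Tr_t$, where $r_t$ is the reward at time $t$. We fix $T\ge2$ and $\delta\in(0,1)$, and set
\[
L=8\log(2SAT/\delta).
\]
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

\subsection{Equivalence Classes and Resolution}

A \emph{profile} of $e$ is a bijection $\sigma_e:\{1,\dots,S\}\to\cS$ for which $p_e\circ\sigma_e$ is non-increasing. We call this sorted vector the \emph{shape} of $e$.

\begin{definition}[Equivalence classes, after \citealp{asadi}]
Two pairs are equivalent if they have the same shape. The MDP is \emph{tie-free} if the positive entries of each shape are distinct.
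\end{definition}

The original definition also asks for equal mean rewards. Dropping this requirement can only reduce the number of classes. Restoring it adds two classes to each of our lower-bound instances.

\begin{definition}[Resolution]\label{def:res}
The resolution of a kernel $p$ is the largest $\Delta\in(0,1]$ such that, for all pairs $e,e'$ and all bijections $\sigma,\sigma'$,
\[
p_e\circ\sigma=p_{e'}\circ\sigma'\qquad\text{or}\qquad \|p_e\circ\sigma-p_{e'}\circ\sigma'\|_2\ge\Delta .
\]
For $C\le SA$, an MDP is \emph{$(C,\Delta,\epsilon)$-structured} if some kernel $p^0$ with at most $C$ classes and resolution at least $\Delta$ satisfies $\max_e\|p_e-p^0_e\|_1\le\epsilon$.
\end{definition}

Every kernel has a positive resolution. It measures the separation between classes, as does the separability assumption of \citet{asadi}. It also measures the separation within a row: a transposition shows that unequal entries differ by at least $\Delta/\sqrt2$. Equal entries are allowed. In the grid-worlds of \citet{asadi}, all transition probabilities are multiples of $1/20$, so $\Delta\ge1/20$ at every grid size.

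\begin{remark}
The resolution is not a gap between the values of actions. Theorem~\ref{thm:lb2} uses MDPs of constant resolution whose value gaps are arbitrarily small. Note also that $K\le\sqrt2/\Delta$ if no row has full support, and in that case the term $DKSA$ below is absorbed by $DSA/\Delta$.
\end{remark}

\section{Equivalence-Aware Estimates}

We cluster the pairs separately at each dyadic sample size. The early samples of a pair decide which pairs it is grouped with, and only its later samples are shared with them.

\paragraph{Notations.}
A pair is at \emph{level} $j\ge0$ while its number of past plays lies in $[2^j,2^{j+1})$. Let $\widehat p_{e,j}$ be the empirical law of its first $2^j$ successors, and let $k_{e,j}$ be the size of the support of $\widehat p_{e,j}$. Let $\sigma_{e,j}$ sort $\widehat p_{e,j}$, with ties broken by a fixed rule, and put
\[
\widehat q_{e,j}=\widehat p_{e,j}\circ\sigma_{e,j},\qquad u_j=L/2^j,\qquad \beta_j=2\sqrt{u_j}.
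\]
By Lemma~\ref{lem:event}, with high probability we have, for all $e$ and $j$,
\begin{equation}\label{eq:basic}
\|\widehat p_{e,j}-p_e\|_2\le\beta_j,\qquad p_e(\cS\setminus\operatorname{supp}\widehat p_{e,j})\le k_{e,j}u_j .
\end{equation}

On reaching level $j$, a pair may become a member of one \emph{pool} of level $j$. Each successor $x$ that it then produces at that level is recorded in the pool as the rank $\sigma_{e,j}^{-1}(x)$. Members and records are never removed. The \emph{mismatch} of the pool is the largest total variation distance $\TV(p_e\circ\sigma_{e,j},p_{e'}\circ\sigma_{e',j})$ between two of its members.

\subsection{Case 1: Known Classes, Unknown Profiles}

\textbf{Rule 1.} Suppose that every positive entry of $\widehat p_{e,j}$ is more than $2\beta_j$ away from every other entry. Then $e$ joins the level-$j$ pool indexed by its class and by $k_{e,j}$. Otherwise it joins no pool.

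\begin{proposition}\label{prop:rule1}
Assume \eqref{eq:basic}. Under Rule 1, the level-$j$ pool of $e$ has mismatch at most $k_{e,j}u_j$. If the MDP is tie-free with $C$ classes and resolution $\Delta$, then at each level with $\beta_j<\Delta/6$ every pair joins a pool and there are at most $2C$ pools.
\end{proposition}

\subsection{Case 2: Unknown Classes and Profiles}

\textbf{Rule 2.} The pair $e$ joins the oldest level-$j$ pool whose first member $e_0$ satisfies $\|\widehat q_{e,j}-\widehat q_{e_0,j}\|_2\le3\beta_j$. If there is none, it starts a new pool.

\begin{proposition}\label{prop:rule2}
Assume \eqref{eq:basic}, and let the MDP be $(C,\Delta,\epsilon)$-structured. Under Rule 2, at each level with $2\epsilon\le\beta_j<\Delta/6$ there are at most $C$ pools, and each has mismatch at most $\epsilon$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:pools}. Pools formed by Rule 1 have small mismatch at every level. Pools formed by Rule 2 can be wrong at low levels, and a learner who does not know $\Delta$ cannot tell which levels these are.

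\section{Application: The \Alg\ Algorithm}

The algorithm takes as input a function $\kappa:[1,\infty)\to[1,\infty)$ such that $\kappa(H)$ is non-increasing and $H\kappa(H)$ is non-decreasing. Here $H$ is a guess of the span of the value function, and $1/\kappa(H)$ is the finest resolution that the learner guards against. For a distribution $q$ and $u>0$, let
\[
\Phi^+_{q,u}(V)=\max\big\{q'V:\ q'\ll q,\ \chi^2(q'\|q)\le8u\big\},\qquad \Phi^-_{q,u}(V)=-\Phi^+_{q,u}(-V),
\]
where $q'$ ranges over distributions and $\chi^2(q'\|q)=\sum_{x:q(x)>0}(q'(x)-q(x))^2/q(x)$.

Consider a pair $e$ at level $j$ whose pool holds at least one record. Let $n$ be the largest power of two not exceeding the number of records. Map the first $n$ records through $\sigma_{e,j}$, and let $\bar p_e$ be their empirical law. The \emph{pooled bound} is
\[
Z_e(V)=\Phi^+_{\bar p_e,L/n}(V)+24HL/n .
\]
If $e$ has no pool or its pool is empty, set $Z_e=+\infty$. Writing $\Phi^\pm_e=\Phi^\pm_{\widehat p_{e,j},u_j}$, define
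\begin{equation}\label{eq:index}
U_e(V)=\min\Big\{\max V,\ \operatorname{median}\big(\Phi_e^-(V),Z_e(V),\Phi_e^+(V)\big)+100\big(\kappa(H)+k_{e,j}\big)Hu_j\Big\}.
\end{equation}
For a pair that has never been played, $U_e(V)=\max V$. Finally, let $\cT_HV(s)=\max_a\{\mu_{s,a}+U_{s,a}(V)\}$.

The median projects the pooled bound onto the pair's own confidence interval. A wrong pool can therefore cause an error of order at most $N^{-1/2}$, where $N$ is the pair's count. The added bonus is of order $\kappa/N$. It covers this error while $N\lesssim\kappa^2$, and its sum over time grows only logarithmically.

\Alg\ proceeds in episodes, each consisting of the following steps.
\begin{enumerate}
\item For $H=1,2,4,\dots$, start from $V=0$ and apply the update $V\leftarrow\frac{T}{T+1}\cT_HV$ exactly $\lceil(T+1)\log T\rceil$ times. Keep the first $H$ whose output satisfies $\spn(V)\le H$.
\item In each state $s$, play an action attaining the maximum in $\cT_HV(s)$. Update the counts and the pools.
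\item End the episode when the number of plays of the current pair, or the number of records in its pool, reaches a power of two.
\end{enumerate}
There are $O(SAL^2)$ episodes. Each evaluation of $\Phi^\pm$ optimizes a linear function over the simplex under one convex quadratic constraint, and the number of evaluations is polynomial in $S$, $A$ and $T$. The algorithm uses neither $D$ nor $K$.

\subsection{\Alg: Known Classes}

\begin{theorem}[Regret with known classes]\label{thm:known}
Run \Alg\ with Rule 1 and $\kappa\equiv1$. With probability at least $1-\delta$, we have $\kR(T)\lesssim L^3(\sqrt{DSAT}+DKSA)$. If the MDP is tie-free with $C$ classes and resolution $\Delta$, then on the same event
\[
\kR(T)\lesssim L^3\Big(\sqrt{DCT}+\frac{DSA}{\Delta}+DKSA\Big).
\]
\end{theorem}

The absence of ties is a standing assumption of \citet{asadi}. None of the remaining upper bounds needs it.

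\subsection{\Alg: Unknown Equivalence Structure}

\begin{theorem}[Regret with unknown structure]\label{thm:main}
Run \Alg\ with Rule 2, and let $\bar\kappa=\kappa(8D)$. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(i)] In every communicating MDP,
\[
\kR(T)\lesssim L^3\big(T/\bar\kappa+(\bar\kappa+K)DSA\big).
\]
\item[(ii)] If the MDP is $(C,\Delta,\epsilon)$-structured and $\bar\kappa\Delta\ge1$, then
\[
\kR(T)\lesssim L^3\big(\sqrt{DCT}+(\bar\kappa+K)DSA+D\epsilon T\big).
\]
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:known} and~\ref{thm:main} are proved in Appendix~\ref{app:regret}. Two choices of $\kappa$ give the rates in Table~\ref{tab}.

\begin{corollary}\label{cor:main}
Each of the following statements holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Let $\kappa(H)=\max\{1,\min\{1/\Delta,\sqrt{T/(HSA)}\}\}$. In a $(C,\Delta,0)$-structured MDP,
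\[
\kR(T)\lesssim L^3\Big(\min\Big\{\sqrt{DSAT},\ \sqrt{DCT}+\frac{DSA}\Delta\Big\}+DKSA\Big).
\]
\item[(b)] Let $\kappa(H)=\max\{1,\sqrt{BT/H}/(SA)\}$ with $1\le B\le SA$. In every communicating MDP, $\kR(T)\lesssim L^3(SA\sqrt{DT/B}+DKSA)$. Moreover, for all $(C,\Delta,\epsilon)$ such that the MDP is $(C,\Delta,\epsilon)$-structured,
\[
\kR(T)\lesssim L^3\Big(\sqrt{D(B+C)T}+\frac{D(SA)^2}{B\Delta}+D\epsilon T+DKSA\Big).
\]
\end{enumerate}
\end{corollary}

A learner who knows an upper bound $C$ on the number of classes takes $B=C$. A learner who knows nothing takes $B=1$. Since (b) holds for all approximate structures at once, it also yields a guarantee that does not involve the resolution.

\begin{corollary}\label{cor:free}
For every communicating MDP with $C$ classes, there are at most $C(K+1)$ intervals of the form $[x,(DSA)^{12}x]$ with the following property. At every horizon $T$ outside them, the choice $B=1$ gives $\kR(T)\lesssim L^3\sqrt{DCT}$ with probability at least $1-\delta$.
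\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. Taking $\delta=1/T$ gives bounds in expectation. In Theorem~\ref{thm:known} and Corollary~\ref{cor:main}, restarting at doubling horizons removes the need to know $T$ at the cost of one more logarithm.

\section{Regret Lower Bounds}

In this section $c_1$ is a large absolute constant, and $c_2,c_3>0$ are small absolute constants. We assume $A\ge2$, $S\ge c_1\log(2D)$ and $D\ge c_1\log(2S)$. An MDP is \emph{admissible} if it is tie-free and has at most $S$ states, $A$ actions, diameter at most $D$, and $K\le3$. The learner may be randomized and may know $T$ and $D$.

\begin{theorem}[The cost of unknown profiles]\label{thm:lb1}
Let $4\le C\le SA$, $\Delta\le1/(c_1C)$ and $T\ge c_1DSA$. For every learner, even one that is given the classes and $\Delta$, there is an admissible $(C,\Delta,0)$-structured MDP with
\[
\E\,\kR(T)\gtrsim\min\Big\{\sqrt{DSAT},\ \sqrt{DCT}+\frac{DSA}{\Delta}\Big\}.
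\]
\end{theorem}

The term $\min\{\sqrt{DSAT},DSA/\Delta\}$ already arises with three classes whose shapes are a constant distance apart. Separation between classes alone therefore cannot improve the worst-case regret.

\begin{theorem}[The cost of adaptation]\label{thm:lb2}
Let $DSA\le R\le SA\sqrt{DT}/c_1$. There is an admissible MDP $M$, with four classes and resolution at least $1/20$, with the following property. Every learner with $\E_M\kR(T)\le R$ satisfies
\[
\E_{M'}\kR(T)\ge c_2\frac{DSAT}{R}
\]
in some admissible MDP $M'$ with five classes and resolution at least $c_2DSA/R$.
\end{theorem}

For large $T$, a learner with worst-case regret $\widetilde O(\sqrt{DSAT})$ thus has regret $\widetilde\Omega(\sqrt{DSAT})$ in an MDP with four classes and constant resolution. Conversely, for such MDPs and large $T$, the two guarantees of Corollary~\ref{cor:main}(b) are $\sqrt{DBT}$ and $SA\sqrt{DT/B}$ up to logarithms. Their product is $DSAT$, so the trade-off is tight. The additive term in that corollary is tight as well.

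\begin{corollary}\label{cor:lb}
Let $1\le B\le c_3SA$. Suppose that for every $T$ there is a learner such that, for all $\Delta$,
\[
\E\,\kR(T)\le\sqrt{DBT}+F/\Delta
\]
in all admissible $(5,\Delta,0)$-structured MDPs, where $F$ does not depend on $T$ or $\Delta$. Then $F\gtrsim D(SA)^2/B$.
\end{corollary}

The proofs are in Appendix~\ref{app:lb}. The proof of Corollary~\ref{cor:lb} uses a single horizon that is polynomial in $D,S,A,F$. Logarithmic factors in its hypothesis therefore change its conclusion only by logarithmic factors.

\section{Conclusion}

State-action equivalence can be exploited without an oracle in any communicating MDP, with a leading regret term of $\sqrt{DCT}$. Learning the profiles costs an additive term linear in $SA$. Guarding against an undetected class at an unknown distance makes this term quadratic and rules out minimax optimality. Several questions remain. We do not know whether the term $DKSA$ can be removed, or whether Theorem~\ref{thm:known} holds with ties when $\Delta$ is unknown. We have not optimized the constants or evaluated the algorithm numerically.

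\appendix

\section{Concentration}\label{app:conc}

For each power of two $H<2T$, define
\[
x_H=\min\{\max h-h,\,2H\},\qquad \phi_H(y)=y-\frac{y^2}{8\kappa(H)H},\qquad \phi_\circ(y)=5y-\frac{y^2}{D}.
\]
Let $\cF$ consist of $\pm h$, the functions $-x_H$ and $-\phi_H\circ x_H$, and the functions $-\phi_\circ\circ\tau_z$ for $z\in\cS$. This family is deterministic and has at most $4ST$ elements.

We say that $\widehat q$ is \emph{$(u,\zeta)$-accurate} for $q$ if there is a distribution $\widetilde q\ll q$ with $\TV(\widehat q,\widetilde q)\le u+2\zeta$ and
\begin{equation}\label{eq:bern}
|(\widetilde q-q)\varphi|\le\sqrt{2\Var_q(\varphi)u}+\spn(\varphi)u
\end{equation}
whenever $\varphi$ is the indicator of a state, an element $f$ of $\cF$, or $(f-qf)^2$ with $f\in\cF$.

\begin{lemma}\label{lem:event}
There is an event $\cE$ of probability at least $1-\delta/2$ on which the following hold throughout the run. The inequalities \eqref{eq:basic} are satisfied. Each $\widehat p_{e,j}$ is $(u_j,0)$-accurate for $p_e$. Each $\bar p_e$, built from $n$ records of a pool with mismatch at most $\zeta$, is $(L/n,\zeta)$-accurate for $p_e$.
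\end{lemma}

\begin{proof}
Generate the successors from independent i.i.d.\ lists, one for each pair. We have $\E\|\widehat p_{e,j}-p_e\|_2\le2^{-j/2}$, and changing one sample changes this norm by at most $\sqrt2/2^j$. By McDiarmid's inequality, the first part of \eqref{eq:basic} fails with probability at most $\exp(-L)$. A fixed set of $k$ states whose complement has mass above $ku_j$ contains all $2^j$ samples with probability at most $\exp(-kL)$. The second part therefore fails with probability at most $\sum_{k\ge1}S^k\exp(-kL)\le2S\exp(-L)$.

For the empirical law of $n$ i.i.d.\ draws, Bernstein's inequality gives \eqref{eq:bern} with $u=L/n$ for a fixed $\varphi$, except with probability $2\exp(-L)$. This covers $\widehat p_{e,j}$.

For the pools, fix $e$, $j$, and the identity $e_0$ of the first member. Add the first $2^j$ entries of every list to the initial $\sigma$-field, so that all $\sigma_{e',j}$ are known at time zero. Whether a step adds a record to this pool, and from which pair $e'$, is determined before the successor is drawn. That successor is an unrevealed entry of the list of $e'$. The record, mapped through $\sigma_{e,j}$, thus has conditional law $p_{e'}\circ\sigma_{e',j}\circ\sigma_{e,j}^{-1}$.

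Using auxiliary randomness, couple the $i$th mapped record maximally with a variable $Y_i$ of conditional law $p_e$. Continue the sequence $(Y_i)$ by independent draws after the last record. The $Y_i$ are then i.i.d.\ with law $p_e$, so Bernstein's inequality applies to the empirical law $\widetilde q$ of $Y_1,\dots,Y_n$. Let $I_i$ indicate a disagreement in the $i$th coupling and let $\pi_i$ be its conditional probability, both being zero after the last record. The process $\exp(\sum_{i\le n}(I_i-2\pi_i))$ is a supermartingale. Hence $\sum_{i\le n}I_i\le2\sum_{i\le n}\pi_i+L$, except with probability $\exp(-L)$. If $e$ is a member and the mismatch is at most $\zeta$, then each $\pi_i\le\zeta$, and so $\TV(\bar p_e,\widetilde q)\le2\zeta+L/n$.

A union bound over $e,e_0,j,n$ and $\varphi$ gives a failure probability of at most $41(SAT)^3\exp(-L)\le\delta/2$.
\end{proof}

\begin{lemma}\label{lem:phi}
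Let $\widehat q$ be $(u,\zeta)$-accurate for a distribution $q$ with at most $K$ atoms, and write $\Phi^\pm=\Phi^\pm_{\widehat q,u}$. For $f\in\cF$ and an arbitrary function $W$, both of span at most $b$,
\begin{align}
|\Phi^\pm(f)-qf|&\le6\sqrt{\Var_q(f)u}+7bu+4b\zeta,\label{eq:A}\\
\Phi^+(f)-qf&\ge-12bu-5b\zeta,\label{eq:B}\\
\Phi^+(W)-qW&\lesssim\sqrt{K\Var_q(W)u}+b(Ku+\zeta).\label{eq:C}
\end{align}
\end{lemma}

\begin{proof}
Let $v=\Var_q(f)$ and $\widehat v=\Var_{\widehat q}(f)$. For any function $f$ of span at most $b$,
\begin{equation}\label{eq:chi}
\sqrt{8u\widehat v}-2bu\le\Phi^+(f)-\widehat qf\le\sqrt{8u\widehat v}.
\end{equation}
The upper bound is the Cauchy--Schwarz inequality. For the lower bound, assume $\widehat v>0$ and take $q'=\widehat q\cdot(1+\theta(f-\widehat qf))$ with $\theta=\min\{\sqrt{8u/\widehat v},1/b\}$. This $q'$ is feasible and gains $\theta\widehat v$, and we have $\widehat v/b+2bu\ge\sqrt{8u\widehat v}$.

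Since $\Var_q((f-qf)^2)\le b^2v$, accuracy gives
\[
|(\widehat q-q)f|\le E,\qquad |\widehat q(f-qf)^2-v|\le bE,\qquad\text{where } E=\sqrt{2vu}+2b(u+\zeta).
\]
Hence $\widehat v\le v+bE\le2v+b^2(2.5u+2\zeta)$, and so $\sqrt{8u\widehat v}\le4\sqrt{vu}+b(5u+2\zeta)$. Together with \eqref{eq:chi} for $\pm f$ and $\Phi^-(f)\le\widehat qf\le\Phi^+(f)$, this proves \eqref{eq:A}.

Next, $|(\widehat q-q)f|\le b$ gives
\[
\widehat v=\widehat q(f-qf)^2-((\widehat q-q)f)^2\ge v-2bE\ge v/4-b^2(7u+4\zeta).
\]
Thus $\sqrt{2vu}\le\sqrt{8u\widehat v}+b(8u+3\zeta)$, and \eqref{eq:B} follows from \eqref{eq:chi}.

For \eqref{eq:C}, shift $W$ so that $qW=0$. Apply \eqref{eq:bern} to the indicators of the atoms of $q$, and use the Cauchy--Schwarz inequality. This gives $|\widetilde qW|\le\sqrt{2K\Var_q(W)u}+Kbu$ and $\widetilde q(x)\le2q(x)+2u$. Consequently
\[
\widehat qW\le\sqrt{2K\Var_q(W)u}+b(Ku+u+2\zeta),\qquad \Var_{\widehat q}(W)\le\widehat qW^2\le2\Var_q(W)+b^2(2Ku+u+2\zeta),
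\]
and \eqref{eq:chi} completes the proof.
\end{proof}

\section{Proofs of Propositions~\ref{prop:rule1} and~\ref{prop:rule2}}\label{app:pools}

\paragraph{Proof of Proposition~\ref{prop:rule1}.}
Let $e$ join a pool, and put $k=k_{e,j}$. For $i\le k$ and $i'>i$ we have $\widehat q_{e,j}(i)-\widehat q_{e,j}(i')>2\beta_j$, so $p_e(\sigma_{e,j}(i))>p_e(\sigma_{e,j}(i'))$. The first $k$ entries of $p_e\circ\sigma_{e,j}$ are therefore those of the shape of $e$, and all members of the pool share them. The remaining mass is at most $ku_j$ by \eqref{eq:basic}, which bounds the mismatch.

Now let the MDP be tie-free and $\beta_j<\Delta/6$. A positive entry of $p_e$ differs from every other entry by at least $\Delta/\sqrt2>4\beta_j$, so the test of Rule 1 succeeds. Every positive entry, except possibly the smallest, exceeds $4\beta_j$ and has therefore been observed. Hence $k_{e,j}$ takes at most two values in each class.\qed

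\paragraph{Proof of Proposition~\ref{prop:rule2}.}
At the levels in question, $\|\widehat p_{e,j}-p^0_e\|_2\le\beta_j+\epsilon\le\frac32\beta_j$. By the rearrangement inequality, sorting two vectors does not increase their Euclidean distance. Two pairs in the same class of $p^0$ thus satisfy $\|\widehat q_{e,j}-\widehat q_{e',j}\|_2\le3\beta_j$, and they cannot both start a pool. So there are at most $C$ pools.

If $e$ joins the pool started by $e_0$, then
\[
\|p^0_e\circ\sigma_{e,j}-p^0_{e_0}\circ\sigma_{e_0,j}\|_2\le\tfrac32\beta_j+3\beta_j+\tfrac32\beta_j<\Delta .
\]
These two vectors are therefore equal. Each member's vector $p_e\circ\sigma_{e,j}$ is within total variation $\epsilon/2$ of this common vector.\qed

\section{Regret Analysis of \Alg: Proofs of Theorems~\ref{thm:known} and~\ref{thm:main}}\label{app:regret}

Given $(\Delta,\epsilon)$, call a level \emph{coarse} if $\beta_j\ge\Delta/6$, \emph{regular} if $2\epsilon\le\beta_j<\Delta/6$, and \emph{fine} otherwise. For Theorem~\ref{thm:known} we take $\epsilon=0$. Then
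\begin{equation}\label{eq:levels}
\sqrt{u_j}\le12u_j/\Delta\ \text{ at coarse levels},\qquad \sqrt{u_j}\le\epsilon\ \text{ at fine levels}.
\end{equation}

\subsection{Span and Approximate Optimism}

The index \eqref{eq:index} need not be an upper confidence bound. We control its errors by comparing $V$ with concave transforms of $\tau_z$ and $x_H$, whose curvature pays for the variance terms.

\begin{lemma}\label{lem:plan}
On $\cE$, the pair $(H,V)$ chosen in any episode satisfies $\spn(V)\le H\le8D$ and
\[
\cT_HV-V\ge g_\star-\xi-9D/T .
\]
One may always take $\xi=1/\bar\kappa$, where $\bar\kappa=\kappa(8D)$. Under Rule 1 one may take $\xi=0$. Under the hypotheses of Theorem~\ref{thm:main}(ii) one may take $\xi=80D\epsilon$.
\end{lemma}

\begin{proof}
\emph{Preliminaries.} Each $U_e$ is monotone, commutes with the addition of constants, and satisfies $\min V\le U_e(V)\le\max V$. Let $\gamma=T/(T+1)$. By induction, the planning iterates satisfy $0\le V_i\le T$ and $0\le V_{i+1}-V_i\le\gamma^{i+1}$. In particular the search stops at some $H<2T$. Since $\cT_HV_i-V_i=V_i/T+(V_{i+1}-V_i)/\gamma$, the output $V$ for any $H$ and its residual $G=\cT_HV-V$ satisfy
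\begin{equation}\label{eq:G}
V/T\le G\le(V+1)/T\le2 .
\end{equation}
Monotonicity and commutation with constants also give, for any $f$,
\begin{equation}\label{eq:comp}
G(s)\ge\cT_Hf(s)-f(s)\quad\text{at every minimizer $s$ of }V-f .
\end{equation}
The median in \eqref{eq:index} is at least $\Phi^-_e$, and $\max f\ge p_ef$. For $f\in\cF$ and $e$ at level $j$, \eqref{eq:A} therefore yields
\begin{equation}\label{eq:low}
U_e(f)\ge p_ef-\Big[6\sqrt{\Var_{p_e}(f)u_j}+7\spn(f)u_j-100\kappa(H)Hu_j\Big]_+ .
\end{equation}
Suppose that $f=-\phi\circ x\in\cF$, where $x\ge0$ and $\phi(y)=\alpha y-\eta y^2$ is non-decreasing on $[0,\max x]$, with $\eta>0$. Then $p_ef=-\phi(p_ex)+\eta\Var_{p_e}(x)$. Since $\phi$ is $\alpha$-Lipschitz on that interval,
\[
6\sqrt{\Var_{p_e}(f)u_j}\le\eta\Var_{p_e}(x)+9\alpha^2u_j/\eta .
\]
It follows from \eqref{eq:low} that
\begin{equation}\label{eq:curv}
9\alpha^2/\eta+7\spn(f)\le100\kappa(H)H\quad\Longrightarrow\quad U_e(f)\ge-\phi(p_ex)\ \text{ for all }e .
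\end{equation}
This includes unplayed pairs, for which $U_e(f)\ge p_ef$.

\emph{The span.} Suppose that a value $H\ge4D$ is tried. Let $z$ maximize its output $V$, and let $f=-\phi_\circ\circ\tau_z$. Here $\spn(f)\le4D$, and the condition in \eqref{eq:curv} holds because $225D+28D\le100H$. At each $s\ne z$, some action satisfies $p_{s,a}\tau_z=\tau_z(s)-1$. As $\phi_\circ'\ge3$ on $[0,D]$, we get $\cT_Hf(s)\ge f(s)+3$. By \eqref{eq:G} and \eqref{eq:comp}, the minimizer of $V-f$ must be $z$. Hence $V\ge V(z)+f\ge\max V-4D$, and this $H$ is accepted. The chosen $H$ is thus at most $8D$.

\emph{The gain.} Consider the chosen $H$, and write $x=x_H$. Let $\phi$ be either $\phi_H$ or the identity, and let $f=-\phi\circ x$. Suppose that
\begin{equation}\label{eq:xi0}
U_e(f)\ge-\phi(p_ex)-\xi_0\quad\text{for all }e .
\end{equation}
Let $s$ minimize $V-f$. Comparing $s$ with a state where $x=0$ shows that $\phi(x(s))\le\spn(V)\le H<\phi(2H)$, so $x(s)=\max h-h(s)$. Let $e=(s,a)$ attain the maximum in \eqref{eq:bellman}. Then $p_ex\le\max h-p_eh=x(s)+\mu_e-g_\star$. By \eqref{eq:comp} and the concavity of $\phi$,
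\[
G(s)\ge\mu_e-\phi'(x(s))(\mu_e-g_\star)-\xi_0\ge g_\star-|1-\phi'(x(s))|-\xi_0 .
\]
By \eqref{eq:G}, $\spn(G)\le(H+1)/T\le9D/T$, which extends this bound to all states. It remains to verify \eqref{eq:xi0} in each case.

For the general claim, take $\phi=\phi_H$. The condition in \eqref{eq:curv} holds since $72\kappa(H)H+14H\le100\kappa(H)H$. So $\xi_0=0$, while $|1-\phi'|\le1/\kappa(H)\le1/\bar\kappa$.

For the other two claims, take the identity, so that $\spn(f)\le2H$. The median is at least $\min\{Z_e,\Phi_e^+\}$. Applying \eqref{eq:B} to both terms gives
\[
U_e(f)\ge p_ef-\big[10H\zeta-100k_{e,j}Hu_j\big]_+ ,
\]
where $\zeta$ is the mismatch of the pool of $e$, or zero if $Z_e=+\infty$. Under Rule 1, Proposition~\ref{prop:rule1} gives $\xi_0=0$. Under Rule 2, Proposition~\ref{prop:rule2} bounds the bracket by $10H\epsilon$ at regular levels. At the other levels we use \eqref{eq:low}, \eqref{eq:levels} and $\Var_{p_e}(f)\le H^2$. The bracket in \eqref{eq:low} vanishes at coarse levels, because $72/\Delta+14\le100\kappa(H)$, and it is at most $6H\epsilon$ at fine levels. Thus $\xi_0=10H\epsilon\le80D\epsilon$.
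\end{proof}

\subsection{Summing the Regret}

We use the following form of Freedman's inequality. If $(X_t)$ is a martingale difference sequence with $|X_t|\le1/\eta$, then with probability at least $1-\exp(-L)$,
\begin{equation}\label{eq:freed}
\sum_{t\le T}X_t\le\eta\sum_{t\le T}\E[X_t^2\mid\text{past}]+L/\eta .
\end{equation}
We apply it three times. Together with $\cE$, the three events have probability at least $1-\delta$, and we work on their intersection.

Let $e_t=(s_t,a_t)$, $p_t=p_{e_t}$ and $\mu_t=\mu_{e_t}$. Write the value function in use at time $t$ as $V_t=h+W_t+\text{constant}$, with $\min W_t=0$. By Lemma~\ref{lem:plan}, $W_t\le b:=9D$. Define
\[
\gap_t=g_\star+h(s_t)-\mu_t-p_th\ge0,\qquad v_t=\Var_{p_t}(h),\qquad w_t=\Var_{p_t}(W_t).
\]

\paragraph{Reduction to the gaps.}
Let $y=\max h-h$. By \eqref{eq:bellman}, $y(s_t)-p_ty\le1$, so $v_t\le p_ty^2-y(s_t)^2+2D$. Apply \eqref{eq:freed} to $p_ty^2-y(s_{t+1})^2$, whose conditional variance is at most $4D^2v_t$, with $\eta=1/(8D^2)$. Telescoping and rearranging give
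\begin{equation}\label{eq:var}
\sum_tv_t\lesssim DT+D^2L .
\end{equation}
Next apply \eqref{eq:freed} to $\mu_t-r_t+p_th-h(s_{t+1})$, whose conditional variance is at most $1+v_t$, with $1/\eta=2D+\sqrt{DT}$. By \eqref{eq:var},
\begin{equation}\label{eq:red}
\kR(T)\lesssim\sum_t\gap_t+L(\sqrt{DT}+D).
\end{equation}

\paragraph{Counting.}
There are at most $L$ levels, and hence at most $SAL$ pools and $3SAL^2$ episodes. Call a step \emph{initial} if its pair has never been played or belongs to a pool with no record. There are at most $2SAL$ initial steps.

When proving a bound that involves $C$, call a step \emph{pooled} if it is not initial and its pair is at a regular level. When proving the other two bounds, no step is called pooled. Let $\lambda_t=u_j$ if $e_t$ is at level $j$, and $\lambda_t=0$ if it is unplayed. Let $\bar\lambda_t=L/n$ on pooled steps, with $n$ as in $Z_{e_t}$, and $\bar\lambda_t=0$ otherwise. A pair is played at most $2^j$ times at level $j$, and a pool serves at most $n$ steps with a given value of $n$. With Propositions~\ref{prop:rule1} and~\ref{prop:rule2}, this gives
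\begin{equation}\label{eq:count}
\sum_t\lambda_t\le SAL^2,\qquad\sum_t\bar\lambda_t\le2CL^3\le 2SAL^3 .
\end{equation}

\paragraph{Width of the index.}
Set $\omega_t=D$ on initial steps, $\omega_t=\sqrt{v_t\bar\lambda_t}+D\epsilon$ on pooled steps, and $\omega_t=\sqrt{v_t\lambda_t}$ on the remaining steps. We claim that
\begin{equation}\label{eq:width}
\rho_t:=\big[U_{e_t}(V_t)-p_tV_t\big]_+\lesssim\omega_t+\sqrt{Kw_t(\lambda_t+\bar\lambda_t)}+DK(\lambda_t+\bar\lambda_t)+\bar\kappa D\lambda_t .
\end{equation}
On initial steps, $\rho_t\le\spn(V_t)\le8D$. On all other steps the bonus in \eqref{eq:index} is at most $800(\bar\kappa+K)D\lambda_t$, because $H\kappa(H)$ is non-decreasing. The definition of $\Phi^\pm$ gives
\[
\Phi^\pm(h+W)\le\Phi^\pm(h)+\Phi^+(W).
\]
If the step is not pooled, bound the median by $\Phi^+_{e_t}$, and apply \eqref{eq:A} to $h$ and \eqref{eq:C} to $W_t$. If it is pooled, bound the median by $\max\{\Phi^-_{e_t},Z_{e_t}\}$. For the first term, \eqref{eq:B} applied to $-h$ gives $\Phi^-_{e_t}(h)\le p_th+12D\lambda_t$, and \eqref{eq:C} handles $W_t$. For the second term, apply \eqref{eq:A} and \eqref{eq:C} to $\bar p_{e_t}$, with $\zeta\le K\lambda_t$ under Rule 1 and $\zeta\le\epsilon$ under Rule 2. This proves \eqref{eq:width}.

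\paragraph{Control of the gaps.}
The action $a_t$ is greedy, so Lemma~\ref{lem:plan} gives
\[
p_tW_t-W_t(s_t)\ge\gap_t-(\rho_t+\xi+b/T).
\]
Let $\psi(x)=x+x^2/(2b)$. It is convex, with $1\le\psi'\le2$ on $[0,b]$, and $p_t\psi(W_t)=\psi(p_tW_t)+w_t/(2b)$. Therefore
\begin{equation}\label{eq:pot}
\gap_t+\frac{w_t}{2b}\le2(\rho_t+\xi+b/T)+p_t\psi(W_t)-\psi(W_t(s_t)).
\end{equation}
Apply \eqref{eq:freed} with $\eta=1/(16b)$ to $\big(p_t\psi(W_t)-\psi(W_t(s_{t+1}))\big)\mathbb I\{\max W_t\le b\}$, whose conditional variance is at most $4w_t$. Since $W_t$ is fixed within an episode, telescoping yields
\[
\sum_t\big(p_t\psi(W_t)-\psi(W_t(s_t))\big)\le\sum_t\frac{w_t}{4b}+16bL+6bSAL^2 .
\]
By the AM--GM inequality, the square-root term of \eqref{eq:width} contributes at most $w_t/(4b)+O(DK(\lambda_t+\bar\lambda_t))$ to $2\rho_t$. The terms in $w_t$ thus cancel when we sum \eqref{eq:pot}. Using \eqref{eq:count}, we obtain
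\begin{equation}\label{eq:master}
\sum_t\gap_t\lesssim\sum_t\omega_t+\xi T+(\bar\kappa+K)DSAL^3 .
\end{equation}

\paragraph{Final control.}
Suppose that no step is pooled. The Cauchy--Schwarz inequality, \eqref{eq:var} and \eqref{eq:count} give
\[
\sum_t\omega_t\lesssim L\sqrt{DSAT}+DSAL^2 .
\]
Substitute this in \eqref{eq:master} and \eqref{eq:red}. Taking $\xi=0$ and $\bar\kappa=1$ gives the first bound of Theorem~\ref{thm:known}. Taking $\xi=1/\bar\kappa$ gives Theorem~\ref{thm:main}(i), since $\sqrt{DSAT}\le T/\bar\kappa+\bar\kappa DSA$.

For the bounds involving $C$, use the Cauchy--Schwarz inequality on the pooled steps. At coarse and fine levels, use $v_t\le D^2$ and \eqref{eq:levels}. This gives
\[
\sum_t\omega_t\lesssim\sqrt{CL^3(DT+D^2L)}+\frac{DSAL^2}{\Delta}+D\epsilon T .
\]
Taking $\xi=\epsilon=0$ and $\bar\kappa=1$ gives the second bound of Theorem~\ref{thm:known}. Taking $\xi=80D\epsilon$ and using $1/\Delta\le\bar\kappa$ gives Theorem~\ref{thm:main}(ii).\qed

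\section{Proofs of Corollaries~\ref{cor:main} and~\ref{cor:free}}\label{app:cor}

\paragraph{Proof of Corollary~\ref{cor:main}.}
Both functions $\kappa$ have the required monotonicity.

(a) We have $\bar\kappa DSA\le\min\{DSA/\Delta,\ DSA+\sqrt{DSAT}\}$. If $\bar\kappa=1/\Delta$, apply Theorem~\ref{thm:main}(ii) and $C\le SA$. Otherwise $\sqrt{T/(8DSA)}\le\bar\kappa<1/\Delta$. Then $T/\bar\kappa\lesssim\sqrt{DSAT}\lesssim DSA/\Delta$, and part (i) applies.

(b) We have $\bar\kappa DSA\le DSA+\sqrt{DBT}$ and $T/\bar\kappa\le SA\sqrt{8DT/B}$. Since $B\le SA$, part (i) gives the first bound. If $\bar\kappa\Delta\ge1$, part (ii) gives the second. Otherwise $\sqrt T<SA\sqrt{8D/B}/\Delta$, so $T/\bar\kappa\le8D(SA)^2/(B\Delta)$, and part (i) gives the second.\qed

\paragraph{Proof of Corollary~\ref{cor:free}.}
We build kernels $p^{(0)}=p,p^{(1)},\dots$ with resolutions $\Delta_0,\Delta_1,\dots$ as follows. If $\Delta_i<1$, take two permuted rows of $p^{(i)}$ at distance $\Delta_i$. If they lie in different classes, their shapes are within Euclidean distance $\Delta_i$, and we replace one shape by the other, keeping the profiles. If they lie in the same class, two distinct values of its shape differ by at most $\Delta_i$. In each row of that class, we replace all entries taking these two values by the average of those entries.

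Either operation moves each row by at most $S\Delta_i$ in $\ell_1$ norm and does not increase the number of classes. It also strictly reduces the sum, over classes, of the number of distinct values in the shape. We therefore reach $\Delta_I=1$ after $I<C(K+1)\le2S^2A$ steps.

Exclude the interval $[1,D(SA)^4]$ and, for each $i<I$, the interval
\[
\Big[\frac1{D(SI\Delta_i)^2},\ \frac{D(SA)^4}{\Delta_i^2}\Big].
\]
In each interval the ratio of the endpoints is at most $(DSA)^{12}$. For any other $T$, let $i$ be the first index with $T>D(SA)^4/\Delta_i^2$. It exists because $\Delta_I=1$. Every $i'<i$ then satisfies $S\Delta_{i'}<1/(I\sqrt{DT})$. Hence the MDP is $(C,\Delta_i,1/\sqrt{DT})$-structured, and $DKSA\le D(SA)^2/\Delta_i\le\sqrt{DT}$. Corollary~\ref{cor:main}(b) with $B=1$ completes the proof.\qed

\section{Proofs of the Lower Bounds}\label{app:lb}

\subsection{A Family of MDPs}

Let $k$ be the largest integer with $d:=3+3^2+\dots+3^k\le D/25$, and let $\ell$ be the largest integer with $2^{\ell+1}\le S/2$. For $c_1$ large, we have $d\ge D/100$, $\ell+1\le d$ and $3k\le S/2$.

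The learner starts at the root of a binary tree of depth $\ell$, in which all rewards are zero. At an inner node, one action leads to the left child and the others lead to the right child. We call the $m=2^\ell A\in[SA/8,SA]$ pairs at the leaves \emph{arms}.

For each $y\in\{1,\frac12,0\}$ there is a chain of states $z_{y,1},\dots,z_{y,k}$ with reward $y$. In a chain, every action advances with probability $1/3$ and returns to $z_{y,1}$ with probability $2/3$. Advancing from $z_{y,k}$ leads to the root. The expected time $d_i$ to reach the root from $z_{y,i}$ satisfies $d_i\le d_1=d$. The chains provide a holding time of order $D$ at constant resolution.

An arm leads to $z_{1,1}$, $z_{1/2,1}$ and $z_{0,1}$ with probabilities $(q_1,q_{1/2},q_0)$, each at least $1/10$. Its \emph{value} is $q_1+q_{1/2}/2$. A cycle from the root to the root has mean length $\Lambda=\ell+1+d\le2d$, whichever arm is played. From any state the root is reached in expected time at most $\Lambda$. Each cycle visits all states of a given chain with probability at least $1/10$. The diameter is thus at most $11\Lambda\le D$. The pairs that are not arms form two classes, with shapes $(1,0,\dots)$ and $(\frac23,\frac13,0,\dots)$.

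Let $n=\lfloor T/(2\Lambda)\rfloor$. Under the hypotheses of either theorem, $T\ge D$, and so $n\ge T/D$.

\begin{lemma}\label{lem:bandit}
For every learner there is a bandit algorithm on the $m$ arms, observing the chain entered after each pull, whose expected regret $\mathrm{Reg}_n$ over $n$ rounds satisfies $\E\,\kR(T)\ge\frac d2\mathrm{Reg}_n-d$ for all laws of the arms.
\end{lemma}

\begin{proof}
Let $v_\star$ be the best value of an arm. Always playing that arm has gain $g=dv_\star/\Lambda\le g_\star$. Define $f=ig$ at depth $i$ of the tree, and $f(z_{y,i})=d_i(y-g)$. The quantity $g+f(s)-\mu_{s,a}-p_{s,a}f$ equals $d(v_\star-v)$ at an arm of value $v$ and vanishes at all other pairs. Since $f\ge-d$ and $f$ is zero at the root, telescoping shows that $\E\,\kR(T)+d$ is at least $d$ times the expected sum of $v_\star-v$ over the arms played.

Draw in advance, for each cycle, the coin flips that govern its passage through a chain. These flips alone determine whether the first $n$ cycles end by time $T$. By Markov's inequality this event has probability at least $1/2$. The bandit algorithm simulates the learner with flips drawn conditionally on this event.
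\end{proof}

We also use the standard change of measure of \citet{auer}.

\begin{lemma}\label{lem:needle}
Partition the arms into $J\ge2$ groups and fix a reference instance. Suppose that instance $i$ differs from it only on group $i$, with a Kullback--Leibler divergence from the reference law to the new law of at most $16\theta^2$ per pull. Suppose also that in instance $i$ every arm outside group $i$ is suboptimal by at least $\theta$. If $1\le J/(128\theta^2)\le n$, then $\mathrm{Reg}_n\ge J/(1024\theta)$ in some instance $i$.
\end{lemma}

\begin{proof}
Let $N_i$ count the pulls of group $i$ in the first $\nu=\lfloor J/(128\theta^2)\rfloor$ rounds, and let $\E_0$ refer to the reference instance. The chain rule and Pinsker's inequality give $\E_iN_i\le\E_0N_i+\nu\sqrt{8\theta^2\E_0N_i}$. By Jensen's inequality, the average of $\E_iN_i/\nu$ over $i$ is at most $1/J+\sqrt{8\theta^2\nu/J}\le3/4$. Some instance thus has regret at least $\theta\nu/4\ge J/(1024\theta)$.
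\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb1}}

We use two families. In both, $\theta\le10^{-4}$ once $c_1$ is large. All instances of a family have the same partition into classes, so revealing it gives no information.

First let $\theta=\max\{\Delta,\sqrt{m/(128n)}\}$ and $J=m$. In the reference instance every arm has law $(0.4-\theta,0.2,0.4+\theta)$. Instance $i$ swaps the first and last entries of arm $i$. It is admissible, with three classes and resolution $2\sqrt2\theta\ge\Delta$. The divergence per pull is $2\theta\log\frac{0.4+\theta}{0.4-\theta}\le16\theta^2$. By Lemmas~\ref{lem:bandit} and~\ref{lem:needle}, some instance has
\[
\E\,\kR(T)\gtrsim dm/\theta\gtrsim\min\{DSA/\Delta,\sqrt{DSAT}\}.
\]

Next split the arms into $J=\min\{C-2,m\}\ge C/8$ non-empty groups, and let $\theta=\sqrt{J/(128n)}$. In the reference instance, group $i$ has law $(a_i,\,0.9-2a_i,\,a_i+0.1)$ with $a_i=0.1+i/(20J)$, so every arm has value $0.45$. Instance $i$ moves mass $\theta$ from the last entry to the first in group $i$. The divergence per pull is at most the $\chi^2$ divergence, which is below $16\theta^2$. There are $J+2\le C$ classes. The largest entries of different groups differ by at least $1/(10J)$, and the three positive entries of an arm are at least $0.09$ away from each other and from zero. The resolution is therefore at least $1/(10J)\ge\Delta$. Some instance has
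\[
\E\,\kR(T)\gtrsim d\sqrt{Jn}\gtrsim\sqrt{DCT}.
\]
The larger of the two lower bounds proves the theorem.\qed

\subsection{Proofs of Theorem~\ref{thm:lb2} and Corollary~\ref{cor:lb}}

Let $\theta=dm/(4096R)$. Then $DSA/R\lesssim\theta\le1/4096$, and the upper bound on $R$ gives $\theta^2n\ge1$ for $c_1$ large. In $M$, arm $1$ has law $(0.15+\theta,0.6,0.25-\theta)$ and value $0.45+\theta$. All other arms have law $(0.1,0.7,0.2)$ and value $0.45$. This MDP is admissible, with four classes and resolution at least $1/20$.

Suppose that $\E_M\kR(T)\le R$. By Lemma~\ref{lem:bandit}, $\mathrm{Reg}_n\le4R/d$ in $M$. Hence the number $N_i$ of pulls of some arm $i\ne1$ satisfies
\[
\E_MN_i\le\frac{4R}{d\theta(m-1)}\le\frac1{512\theta^2}\le\frac n4 .
\]
Let $M'$ give this arm the law $(0.1+2\theta,0.7,0.2-2\theta)$. Then $M'$ is admissible, with five classes and resolution $2\sqrt2\theta\ge c_2DSA/R$. In $M'$, every other arm is suboptimal by at least $\theta$.

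The divergence per pull of arm $i$ is at most $64\theta^2$, so the divergence between the two bandit histories is at most $1/8$. Pinsker's inequality gives $\E_{M'}N_i\le n/2$, and thus $\mathrm{Reg}_n\ge\theta n/2$ in $M'$. Since $\theta n\ge1/\theta\ge8$, Lemma~\ref{lem:bandit} yields
\[
\E_{M'}\kR(T)\ge d\theta n/8\ge c_2DSAT/R .
\]
This proves the theorem.

For the corollary, choose $T$ with $\sqrt{DBT}\ge\max\{20F,DSA\}$ and set $R=2\sqrt{DBT}$. For $c_3$ small, $R$ lies in the range of the theorem. The hypothesis gives $\E_M\kR(T)\le R$. Applying the hypothesis to $M'$, we obtain
\[
c_2\frac{DSAT}{R}\le\frac R2+\frac{FR}{c_2DSA},\qquad\text{that is,}\qquad\frac{c_2SA}{4B}\le\frac12+\frac F{c_2DSA}.
\]
If $c_3\le c_2/4$, this implies $F\ge c_2^2D(SA)^2/(8B)$.\qed

\end{document}
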